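\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Vs}{V_N^\star}
\newcommand{\rh}{\hat\pi}
\newcommand{\join}{\mathbin{\sharp}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption}

\title[Drift and performance of stochastic predictive control]{A short proof of the drift and performance bounds for stochastic predictive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chatterjee and Lygeros established a drift inequality and an average cost bound for stochastic receding horizon control with non-negative costs and a drift condition on the final cost. We derive both from a one-line estimate that uses Tonelli's theorem and no optimality equation. Their growth hypothesis on the expected optimal value is not needed. As in the original proofs, the finite-horizon minimum must be finite and attained, the quantities being averaged must be measurable, and the shifted optimal policy must be admissible. The last condition is tacit in the original, and an example shows that it cannot be omitted.
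\end{abstract}
\maketitle

\section{Introduction}

A receding horizon controller plans over $N$ stages, executes one, and plans again. Whether the resulting closed loop is stable, and what it costs in the long run, cannot be read off from a single plan. For stochastic systems, Chatterjee and Lygeros \cite{CL} addressed these questions in two main results. Under a drift condition on the final cost, their Theorem~3 gives a drift inequality for the optimal value function, and their Theorem~11 bounds the accumulated and the long-run expected average cost.

Two arguments for results of this type are known to us. The first compares the optimal policy with its shift, obtained by deleting the first stage and appending a terminal feedback. It is classical for deterministic systems \cite[\S3]{MRRS} and remains in use for stochastic ones; see e.g., \cite{BDSKZ}. In \cite{CL} it is carried out once for each theorem, by expanding, conditioning and cancelling sums along trajectories. The second argument propagates an inequality for the final cost through value iteration. It appears in the work of Chen and Meyn \cite{CM} on average cost problems, and in deterministic predictive control as monotonicity of the optimal value in the horizon \cite[Proposition~2.18]{RMD}; see \cite{LKLJM} for a concise operator version and \cite{BMST} for recent refinements. It is the shorter of the two, but it starts from the dynamic programming equations. In a measurable setting these need a proof of their own, and for the restricted policy classes allowed in \cite{CL} they can be false.

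This article gives a proof with the brevity of the second argument and the generality of the first. Each policy acts on final costs by a monotone operator, and concatenation of policies corresponds to composition. Factoring one $(N+1)$-stage policy in two ways yields the single line \eqref{e:line}, from which both theorems follow. There is no cancellation of trajectory sums, no optimal value at any horizon other than $N$, no induction on the horizon, and no principle of optimality.

The ingredients are not new. The operators are those of Denardo \cite{Den} and Bertsekas \cite{Ber}, the comparison policy is the usual shift, and the $(N+1)$-stage policy occurs in \cite[Appendix~B]{CL}. The contribution is the economy of the argument, not a new principle. We also state explicitly a hypothesis that both proofs in \cite{CL} use, namely that the shifted policy belongs to the policy class. Without it both theorems are false (Example~\ref{ex:wait}).

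The setting is fixed in \S\ref{s:def}. The drift inequality is stated in \S\ref{s:stab}, and the performance bounds in \S\ref{s:perf}. Appendices \ref{a:stab} and \ref{a:perf} contain the proofs, which invoke no outside result other than Tonelli's theorem.

\section{System description}
\label{s:def}

We work with the model of \cite{CL}:
\begin{equation}\label{e:sys}
x_{t+1}=f(x_t,u_t,w_t),\qquad t\in\Nz,
\end{equation}
with the following data, all sets and functions being Borel measurable:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item a control set $\U\subset\R^m$, a noise set $\W\subset\R^p$, and a map $f:\R^d\times\U\times\W\to\R^d$;
\item independent and identically distributed $\W$-valued random vectors $(w_t)_{t\in\Nz}$;
\item a stage cost $c:\R^d\times\U\to[0,+\infty[$ and a final cost $c_F:\R^d\to[0,+\infty[$.
\end{itemize}
A \emph{feedback} is a measurable map $\R^d\to\U$. An \emph{$n$-stage policy} is a list $\pi=(\pi_0,\dots,\pi_{n-1})$ of feedbacks, and we identify a feedback with a one-stage policy. The list $\pi$ followed by the list $\sigma$ is written $\pi\join\sigma$. The symbol $\EE_x^\pi$ denotes expectation when $x_0=x$ and $u_t=\pi_t(x_t)$.

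Fix a horizon $N\ge1$ and a class $\Pi$ of $N$-stage policies, and put
\begin{equation}\label{e:opt}
V_N(x,\pi):=\EE^\pi_x\biggl[\sum_{t=0}^{N-1}c(x_t,u_t)+c_F(x_N)\biggr],
\qquad
\Vs(x):=\inf_{\pi\in\Pi}V_N(x,\pi).
\end{equation}

\begin{assumption}
The problem \eqref{e:opt} is well posed:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{A1} $\Vs(x)<+\infty$ for every $x\in\R^d$;
\item\label{A2} for every $x\in\R^d$ a minimizer $\pi^x\in\Pi$ has been chosen, and the functions $\Vs$ and $x\mapsto\kappa(x):=\pi^x_0(x)$ are measurable.\hfill$\diamondsuit$
\end{enumerate}
\end{assumption}

Condition \ref{A1} is weaker than its counterpart in \cite{CL}, where every policy in $\Pi$ has finite cost. The measurability in \ref{A2} is presupposed by the expectations in the theorems of \cite{CL}. If one policy $\pi^\star$ is optimal at all states, as the notation there suggests, then it is automatic and $\kappa=\pi_0^\star$. The \emph{receding horizon policy} is $\rh:=(\kappa,\kappa,\dots)$.

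We call a feedback $g$ \emph{appendable} if
\begin{equation}\label{e:shift}
(\pi^x_1,\dots,\pi^x_{N-1},g)\in\Pi\qquad\text{for every }x\in\R^d;
\end{equation}
for $N=1$ this means $g\in\Pi$. If $\Pi$ contains all $N$-stage policies, every feedback is appendable. More generally, if $\Pi=G^N$ for a family $G$ of feedbacks, then every member of $G$ is appendable. In \cite{CL}, the first inequality in the proof of each main theorem treats the policy in \eqref{e:shift} as a competitor in \eqref{e:opt}, and so relies on this condition.

Finally, for a feedback $g$ let
\begin{align*}
T_g(z)&:=c(z,g(z))-c_F(z)+\EE\bigl[c_F(f(z,g(z),w_0))\bigr],\\
R_g(x)&:=\EE_x^{\pi^x}\bigl[T_g(x_N)\bigr].
\end{align*}
Since $T_g\ge-c_F$ and $\EE_x^{\pi^x}[c_F(x_N)]\le\Vs(x)<+\infty$, the expectation $R_g(x)$ exists and lies in $[-\Vs(x),+\infty]$.

\section{Stability of the closed loop}
\label{s:stab}

\subsection{Review of policy operators}

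For an $n$-stage policy $\pi$ and a measurable $h:\R^d\to[0,+\infty]$, let $L_\pi h$ be the cost of $\pi$ with final cost $h$:
\begin{equation}\label{e:L}
L_\pi h(x):=\EE_x^\pi\biggl[\sum_{t=0}^{n-1}c(x_t,u_t)+h(x_n)\biggr].
\end{equation}
Thus $V_N(\cdot,\pi)=L_\pi c_F$ for $\pi\in\Pi$, and $L_gc_F=c_F+T_g$ for a feedback $g$. The following rules are standard \cite{Den,Ber}; a proof is included in Appendix~\ref{a:stab}.

\begin{lemma}\label{l:rules}
Let $\pi$ and $\sigma$ be policies with $n$ and $k$ stages, and let $h,h'\ge0$ be measurable.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item $L_\pi h$ is measurable, and $L_{\pi\join\sigma}h=L_\pi L_\sigma h$.
\item If $h\le h'$, then $L_\pi h\le L_\pi h'$.
\item If $h$ is finite-valued, $L_\pi h(x)<+\infty$, and $r\ge-h$ is measurable, then
\[
L_\pi(h+r)(x)=L_\pi h(x)+\EE^\pi_x[r(x_n)].
\]
\end{enumerate}
\end{lemma}

\subsection{Drift of the optimal value function}

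Both main results come from the next estimate, which needs no stability hypothesis.

\begin{proposition}\label{p:step}
Suppose that \ref{A1} and \ref{A2} hold, and let $g$ be an appendable feedback. Then
\begin{equation}\label{e:step}
L_\kappa\Vs\le\Vs+R_g\qquad\text{on }\R^d.
\end{equation}
\end{proposition}

The stability hypothesis of \cite{CL} serves to bound $R_g$.

\begin{assumption}
The final cost satisfies a drift condition:
\begin{enumerate}[label=(A\arabic*),leftmargin=*,start=3]
\item\label{A3} for some feedback $g$, some $b\ge0$ and some bounded measurable $K\subset\R^d$, we have $T_g\le b$ on $K$ and $T_g\le0$ outside $K$.\hfill$\diamondsuit$
\end{enumerate}
\end{assumption}

\begin{theorem}[{cf.\ \cite[Theorem~3]{CL}}]\label{t:drift}
Suppose that \ref{A1}--\ref{A3} hold and that the feedback $g$ in \ref{A3} is appendable. Then for every $x\in\R^d$,
\begin{equation}\label{e:drift}
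\EE^{\rh}_x\bigl[\Vs(x_1)\bigr]-\Vs(x)\le-c(x,\kappa(x))+b.
\end{equation}
The same holds along the optimal trajectory, that is, with $\EE_x^{\pi^x}$ in place of $\EE_x^{\rh}$.
\end{theorem}

\begin{remark}\mbox{}
\begin{enumerate}[label=\alph*),leftmargin=*]
\item Of \ref{A3}, only the consequence $T_g\le b$ on $\R^d$ is used.
\item For comparison, the value iteration proof works with
\[
Bh(z):=\inf_{u\in\U}\bigl\{c(z,u)+\EE[h(f(z,u,w_0))]\bigr\}.
\]
One settles measurability and selection for the iterates $B^nc_F$, proves that $\Vs=B^Nc_F=L_\kappa B^{N-1}c_F$, shows $B^Nc_F\le B^{N-1}c_F+b$ by induction, and applies $L_\kappa$. If the first two steps are granted, that proof is about as short as ours. The saving is that we need neither of them, only Lemma~\ref{l:rules}, on which the usual proof of the second step already depends.\hfill$\triangleleft$
\end{enumerate}
\end{remark}

The first example below is covered by Theorem~\ref{t:drift} although the dynamic programming equations fail. The second shows why \eqref{e:shift} has to be stated.

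\begin{example}[Open-loop plans]\label{ex:open}
Let $d=1$, $\U=\R$ and $f(z,u,w)=w(z+u)$, with $w_0$ uniform on $\{0,1\}$. Take $c(z,u)=u^2$, $c_F(z)=2z^2$ and $N=2$, and let $\Pi$ consist of all pairs of constant feedbacks. The feedback $g\equiv0$ is appendable and $T_g(z)=-z^2$, so \ref{A3} holds with $b=0$. Writing $y=x+u_0$, we find
\[
V_2\bigl(x,(u_0,u_1)\bigr)=u_0^2+2u_1^2+yu_1+\tfrac12y^2 .
\]
Minimizing gives $V_2^\star(x)=3x^2/11$ and $\kappa(x)=-3x/11$, and Theorem~\ref{t:drift} applies. Value iteration gives $Bc_F(x)=x^2/2$ and $B^2c_F(x)=x^2/5$, the latter attained at $u=-x/5$. It therefore concerns a different value function and a different controller.\hfill$\triangle$
\end{example}

\begin{example}[An inadmissible shift]\label{ex:wait}
Let $d=1$, $\U=\{0,1,2\}$, $N=2$, and
\[
f(z,u,w)=u(2-u)z,\qquad c(z,u)=(2-u)|z|,\qquad c_F(z)=2|z|.
\]
Let $\Pi$ consist of the two pairs of constant feedbacks $(0,0)$ and $(1,2)$. Their costs are $2|x|$ and $|x|$, so $(1,2)$ is optimal everywhere, $V_2^\star(x)=|x|$ and $\kappa\equiv1$. For $g\equiv0$ we have $T_g\equiv0$. Hence \ref{A1}--\ref{A3} hold with $b=0$ and $K=\{0\}$, and even $(g,g)\in\Pi$. But the closed loop stays at $x$, and \eqref{e:drift} reads $0\le-|x|$, which is false for $x\ne0$. The shifted policy $(2,0)$ is missing from $\Pi$. A similar loss of guarantees is familiar from move blocking \cite{CGKM}.\hfill$\triangle$
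\end{example}

\section{Performance of the closed loop}
\label{s:perf}

We now turn to the cost incurred by $\rh$ over many stages. Iterating \eqref{e:step} gives the second main result.

\begin{theorem}[{cf.\ \cite[Theorem~11]{CL}}]\label{t:perf}
Suppose that \ref{A1} and \ref{A2} hold, and let $x\in\R^d$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item Let $\tilde g$ be an appendable feedback for which $R_{\tilde g}$ is measurable. Then
\begin{equation}\label{e:sum}
\EE^{\rh}_x\biggl[\sum_{\ell=0}^{k}c(x_\ell,u_\ell)\biggr]
\le\Vs(x)-\EE^{\rh}_x\bigl[\Vs(x_{k+1})\bigr]+\sum_{\ell=0}^{k}\EE^{\rh}_x\bigl[R_{\tilde g}(x_\ell)\bigr]
\end{equation}
for every $k\in\Nz$ for which the right-hand side is defined in $[-\infty,+\infty]$.
\item If \ref{A3} holds with an appendable $g$, then for every $n\ge1$,
\begin{equation}\label{e:linear}
\EE^{\rh}_x\biggl[\sum_{\ell=0}^{n-1}c(x_\ell,u_\ell)+\Vs(x_n)\biggr]\le\Vs(x)+nb,
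\end{equation}
and consequently
\begin{equation}\label{e:avg}
\limsup_{n\to+\infty}\frac1n\,\EE^{\rh}_x\biggl[\sum_{\ell=0}^{n-1}c(x_\ell,u_\ell)\biggr]\le b.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\mbox{}
\begin{enumerate}[label=\alph*),leftmargin=*]
\item The term $R_{\tilde g}(x_\ell)$ is written $\EE^{\pi^\star}[T_{\tilde g}(x_{\ell+N})\mid x_\ell]$ in \cite{CL}. The conditions in (i) that it be measurable and that no $\infty-\infty$ occur serve only to give \eqref{e:sum} a meaning. Measurability is automatic when $\pi^x$ does not depend on $x$, and part (ii) needs neither condition.
\item In \cite{CL}, the bound \eqref{e:avg} is stated under the further hypothesis that $\EE^{\rh}_x[\Vs(x_n)]/n\to0$. Non-negativity of $\Vs$ makes this unnecessary, as in the comparison theorem for Markov chains \cite[Chapter~14]{MT}.\hfill$\triangleleft$
\end{enumerate}
\end{remark}

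\begin{example}[Example~\ref{ex:wait} continued]
Here $R_g\equiv0$, the sequence $\EE^{\rh}_x[V_2^\star(x_n)]$ is constant, and each stage costs $|x|$. For $x\neq0$, both \eqref{e:sum} with $\tilde g=g$ and \eqref{e:avg} fail. Appendability therefore cannot be omitted from either part of Theorem~\ref{t:perf}, even under the further hypothesis of \cite{CL}.\hfill$\triangle$
\end{example}

\appendix

\section{}
\label{a:stab}

Here we prove the statements of \S\ref{s:stab}.

\begin{proof}[Proof of Lemma~\ref{l:rules}]
The bracket in \eqref{e:L} is a non-negative measurable function of $(x,w_0,\dots,w_{n-1})$, so $L_\pi h$ is measurable by Tonelli's theorem. Under $\pi\join\sigma$, the first $n$ stage costs and the state $x_n$ depend only on $x,w_0,\dots,w_{n-1}$. The remaining terms form the bracket defining $L_\sigma h$, evaluated at $(x_n,w_n,\dots,w_{n+k-1})$. As the noise is i.i.d., integrating first over $w_n,\dots,w_{n+k-1}$ replaces these terms by $L_\sigma h(x_n)$, which proves (a). Parts (b) and (c) are monotonicity and additivity of expectation; in (c), $r(x_n)$ is bounded below by the integrable variable $-h(x_n)$.
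\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:step}]
Fix $x$, and put $\pi:=\pi^x$ and $\sigma:=(\pi_1,\dots,\pi_{N-1},g)$. Then $\pi_0\join\sigma=\pi\join g$, and $\Vs\le L_\sigma c_F$ everywhere because $\sigma\in\Pi$. Hence
\begin{equation}\label{e:line}
L_{\pi_0}\Vs(x)\;\le\;L_{\pi_0}L_\sigma c_F(x)\;=\;L_\pi L_g c_F(x)\;=\;\Vs(x)+R_g(x).
\end{equation}
The three steps are parts (b), (a) and (c) of Lemma~\ref{l:rules}, the last with $h=c_F$ and $r=T_g$. The left-hand side equals $L_\kappa\Vs(x)$ because $\pi_0(x)=\kappa(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:drift}]
By \ref{A3} we have $T_g\le b$, hence $R_g\le b$, and \eqref{e:step} gives $L_\kappa\Vs\le\Vs+b$. This is \eqref{e:drift}. The second assertion holds because $x_1=f(x,\kappa(x),w_0)$ under both $\rh$ and $\pi^x$.
\end{proof}

\section{}
\label{a:perf}

It remains to iterate the one-step estimate.

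\begin{proof}[Proof of Theorem~\ref{t:perf}]
Let $r:=R_{\tilde g}$ in case (i) and $r:=b$ in case (ii). In both cases $r\ge-\Vs$, and $L_\kappa\Vs\le\Vs+r$ by Appendix~\ref{a:stab}. By Lemma~\ref{l:rules}(a), the number $a_n:=L_\kappa^n\Vs(x)$ is the left-hand side of \eqref{e:linear}, and $a_0=\Vs(x)$ is finite. Applying $L_\kappa^n$ to the one-step estimate and using Lemma~\ref{l:rules}(b) and (c), we get
\begin{equation}\label{e:iter}
a_{n+1}\le a_n+\EE^{\rh}_x[r(x_n)]\qquad\text{whenever }a_n<+\infty .
\end{equation}

(i) Suppose that the right-hand side of \eqref{e:sum} is defined. If $\EE^{\rh}_x[r(x_\ell)]=+\infty$ for some $\ell\le k$, then that side is $+\infty$ and \eqref{e:sum} holds. Otherwise \eqref{e:iter} applies successively for $n=0,\dots,k$ and gives
\[
a_{k+1}\le\Vs(x)+\sum_{\ell=0}^k\EE^{\rh}_x[r(x_\ell)]<+\infty .
\]
Subtracting $\EE^{\rh}_x[\Vs(x_{k+1})]$, which lies in $[0,a_{k+1}]$, yields \eqref{e:sum}.

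(ii) With $r=b$, \eqref{e:iter} gives $a_n\le\Vs(x)+nb$, which is \eqref{e:linear}. Dropping the non-negative term $\Vs(x_n)$, dividing by $n$ and letting $n\to+\infty$ yields \eqref{e:avg}.
\end{proof}

\end{document}
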